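\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}

\title{What Gradient Descent Learns Under Every Distribution,\\ a Fixed Kernel Machine Learns Too}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks are variously said to discover representations and to be kernel machines in disguise. We decide between these views for binary targets that must be learned under every input distribution. We assume that the learning rate is small, the sample is large, and the model's initial predictions (though not necessarily its weights) are nonrandom, as with a zero output layer or a pretrained model. We prove that a target on which gradient descent always makes progress in polynomial time has inverse-polynomial margin under one explicit kernel, fixed before any data are seen. This holds with no noise added to the gradients, at every width, and for every architecture satisfying a local smoothness condition. For fully connected ReLU networks of up to logarithmic depth we obtain an exact characterization: they learn precisely the targets that a single layer of random ReLU features separates with inverse-polynomial margin.
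\end{abstract}

\section{Introduction}

Does gradient descent learn anything that a kernel machine cannot? \citet{domingos20} wrote the output of any model trained with a vanishing learning rate as a sum of kernels, and took this as evidence against representation learning. But his kernel is itself produced by training, and his coefficients vary with the query, so the formula places no limit on what can be learned. Fixed kernels are known to describe very wide networks \citep{jacot18}, and known to be beaten on suitable input distributions \citep{daniely20}. This led \citet{feldman26} to ask whether the advantage of deep learning always depends on the distribution. With Gaussian output weights and large steps it does not \citep{chen26}. Here we show that in the regime Domingos considered, that of small steps from a given prior model, it does. Every binary target is either a large-margin machine for a kernel determined by the initialization, or has an input distribution on which training leaves the model essentially unchanged. For fully connected ReLU networks, one shallow kernel serves for all widths and for all depths up to logarithmic, and the converse also holds. In this setting, neither depth nor the training of hidden layers enlarges the set of efficiently learnable targets.

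\section{Initial Kernels}

A target is a function $h:X\to\{-1,1\}$. We seek to represent it by a kernel machine
\[ y=\mathrm{sign}\Big(\sum_i a_iK(x,x_i)\Big), \]
where the $a_i$'s are constants and $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ is a bounded positive semidefinite kernel that depends on neither the target nor the data. Unless stated otherwise, distributions on $X$ have finite support. The \emph{alignment} of $h$ with $K$ under a distribution $D$, and the \emph{margin} of $h$, are
\[ \alpha_K(D,h)=\big\|\E_D[h(x)\Psi(x)]\big\|,\qquad \gamma_K(h)=\inf_D\alpha_K(D,h). \]
This is the margin in the usual sense. Let $P$ be the point of least norm in the closed convex hull of the vectors $h(x)\Psi(x)$. Then
\begin{equation}\label{dual}
\|P\|=\gamma_K(h),\qquad h(x)\langle P,\Psi(x)\rangle\ge\gamma_K(h)^2\quad\text{for all }x.
\end{equation}

The competing learner is a model $y=f_w(x)$, trained on the logistic loss $L(y^*,y)=\ln(1+e^{-y^*y})$. It draws $m$ independent examples from $D$, labeled by $h$, and takes $N$ steps
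\[ w_{s+1}=w_s-\epsilon g_s, \]
where $g_s$ is the average loss gradient on $B$ training examples drawn with replacement. We allow $B=\infty$ (batch gradient descent) and $m=\infty$ (fresh examples from $D$). The \emph{training time} is $\epsilon N$, and $L_D(w)=\E_DL(h(x),f_w(x))$. The initial weights $w_0$ may be random, independently of the data, but we require that $f_{w_0}=y_0$ for a fixed function $y_0$, the \emph{prior model}. This is the case for a zero output layer, for a fixed pretrained model, and for adapters that start at zero. It can be enforced for any model by subtracting a frozen copy of its initial output \citep{chizat19}.

The idea of the proof is as follows. A target with a small margin under the tangent kernel has a distribution on which the initial gradient is small. This alone does not stop gradient descent, because a small gradient grows exponentially near a saddle point. We therefore add the model's second derivatives to the features. The resulting distribution removes the negative curvature as well, and errors then accumulate only additively.

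In the definition below, $\nabla f_w(x)$ is the vector computed by backpropagation, $j(x)=\nabla f_{w_0}(x)$, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{definition}\label{reg}
Let $C\ge2$, and let $\G$ be an event of the initialization with probability $1-p\ge1/2$. The model is \emph{$C$-regular} on $\G$ if there are matrices $H(x)$, determined by the initialization, and random variables $R_\delta(x)\geq 0$ with $\E[\one_\G R_\delta(x)]\le C\delta^2$, such that on $\G$, for all $x$ and all $\|u\|\le\delta\le1/C$,
\begin{gather*}
\|j(x)\|\le C,\qquad \|H(x)\|_F\le C,\qquad |f_{w_0+u}(x)-y_0(x)-j(x)\cdot u|\le C\delta^2,\\
\|\nabla f_{w_0+u}(x)-j(x)\|\le C\delta,\qquad \|\nabla f_{w_0+u}(x)-j(x)-H(x)u\|\le R_\delta(x).
\end{gather*}
\end{definition}

By Taylor's theorem, any model whose first three derivatives in $w$ have Frobenius norm at most $C$ within distance $1/C$ of $w_0$ is $C$-regular, with $H$ its Hessian. The last condition is required only on average so that ReLU networks also qualify. Nothing is assumed about the model farther from $w_0$.

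\begin{definition}
The \emph{initial kernel} of a regular model is
\[ K(x,x')=\E\big[\one_\G\,\big(j(x)\cdot j(x')+\langle H(x),H(x')\rangle_F\big)\big], \]
where the expectation is over the initialization.
\end{definition}

We say that a model has an \emph{output bias} if one coordinate of $j(x)$ is identically $1$.

\begin{theorem}\label{main}
Suppose the model is $C$-regular on an event of probability $1-p$, and let $Q\ge\max(C,100)$. Let $h$ be a target with $\gamma_K(h)<Q^{-11}$, where $K$ is the initial kernel. Then there is a distribution $D$ such that, whenever
\begin{equation}\label{regime}
\epsilon\le Q^{-2},\qquad \epsilon N\le Q,\qquad \epsilon/B+1/m\le Q^{-24},
\end{equation}
the following hold with probability at least $1-p-1/Q$.
\begin{enumerate}
\item[(a)] $|f_{w_s}(x)-y_0(x)|\le Q^{-5}$ for all $x\in X$ and all $s\le N$.
\item[(b)] If $y_0=0$ and the model has an output bias, then for all $1\le s\le N$ the classifier $\mathrm{sign}(f_{w_s})$ has error at least $\frac12-\frac1Q-\frac3{\epsilon s}$ under $D$.
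\end{enumerate}
\end{theorem}

\begin{proof}
The model is also $Q$-regular. Set
\[ \beta=Q^{-7},\qquad\delta=4\beta,\qquad\zeta=\beta/(2Q). \]
Let $\psi(y)=\frac12\tanh(y/2)$. Then $\partial L/\partial y=\psi(y)-y^*/2$, which is at most $1$ in absolute value, and $0<\psi'\le1/4$, $|\psi''|\le1/10$. The initial residual is
\[ r(x)=\frac{h(x)}2-\psi(y_0(x))=\frac{h(x)}{1+e^{h(x)y_0(x)}}. \]
For a distribution $D$, define
\[ v=\E_D[r\,j],\qquad V=\E_D[r\,H],\qquad A=\E_D[\psi'(y_0)\,jj^\top]. \]
On $\G$ we have $0\preceq A\preceq (Q^2/4)I$, and hence $0\preceq I-\epsilon A\preceq I$.

\emph{The distribution.} Choose $D_0$ with $\alpha=\alpha_K(D_0,h)<Q^{-11}$. By the Cauchy--Schwarz inequality, $\E[\one_\G\|\E_{D_0}hj\|]$ and $\E[\one_\G\|\E_{D_0}hH\|_F]$ are at most $\alpha$. We now choose $D$ and a vector $u^*$ so that
\begin{equation}\label{small}
\|u^*\|\le2\beta,\qquad \E[\one_\G\|v-Au^*\|]\le\alpha,\qquad \E[\one_\G\|V\|_F]\le\alpha+\beta Q/2 .
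\end{equation}
Outside the setting of (b), let $u^*=0$ and $D=(1+e^{hy_0})D_0/Z$, where $Z\ge1$ is the normalizing constant. Then $\E_D[rF]=\E_{D_0}[hF]/Z$ for every $F$, which gives (\ref{small}).

In the setting of (b), tilt the classes slightly by taking $D=(1+\beta h)D_0/Z$, where now $Z\ge1-\beta$. Since $(h-\beta)(1+\beta h)=(1-\beta^2)h$,
\begin{equation}\label{tilt}
\E_D[(h-\beta)F]=\frac{1-\beta^2}{Z}\,\E_{D_0}[hF],\qquad 0<\frac{1-\beta^2}Z\le2 .
\end{equation}
Let $u^*$ be $2\beta$ in the bias coordinate and zero elsewhere. Here $r=h/2$ and $\psi'(y_0)=1/4$, so $Au^*=(\beta/2)\E_Dj$. Thus $v-Au^*=\frac12\E_D[(h-\beta)j]$ and $V=\frac12\E_D[(h-\beta)H]+\frac\beta2\E_DH$. Equation (\ref{tilt}) again gives (\ref{small}).

\emph{The gradient near $w_0$.} Work on $\G$, and let $w=w_0+u$ with $\|u\|\le\delta$. Regularity gives $|f_w-y_0|\le2Q\delta$, and so
\[ \big|\psi(f_w)-\psi(y_0)-\psi'(y_0)\,j\cdot u\big|\le\tfrac14Q\delta^2+\tfrac1{20}(2Q\delta)^2\le\tfrac12Q^2\delta^2 . \]
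The loss gradient on one example has norm at most $2Q$, and equals
\[ -r\nabla f_w+\big(\psi(f_w)-\psi(y_0)\big)j+\big(\psi(f_w)-\psi(y_0)\big)(\nabla f_w-j). \]
The last term has norm at most $Q^2\delta^2/2$. Expanding the other two, the loss gradient is
\begin{equation}\label{expand}
-rj+\big(\psi'(y_0)jj^\top-rH\big)u+e,\qquad \|e\|\le R_\delta(x)+Q^3\delta^2 .
\end{equation}
Let hats denote averages over the training set, and put
\[ b=\|\hat v-Au^*\|+\delta\|\hat A-A\|_F+\delta\|\hat V\|_F+\hat R_\delta+Q^3\delta^2 . \]
By (\ref{expand}), the training gradient at $w_0+u$ is within $b$ of $A(u-u^*)$, simultaneously for all $\|u\|\le\delta$. The expected sampling errors of $\hat v$, $\hat A$ and $\hat V$ are at most $Q/\sqrt m$, $Q^2/(4\sqrt m)$ and $Q/\sqrt m$. With (\ref{regime}) and (\ref{small}), this yields
\begin{equation}\label{drift}
\E[\one_\G b]\le\alpha+\delta\Big(\alpha+\frac{\beta Q}2\Big)+\frac{2Q}{\sqrt m}+(Q+Q^3)\delta^2
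\le2\alpha+\frac{2Q}{\sqrt m}+17Q^3\beta^2\le21Q^{-11}.
\end{equation}

\emph{Comparison with a linear model.} Condition on an initialization in $\G$ and on the training set. Let
\[ u_s=u^*-(I-\epsilon A)^su^*,\qquad z_s=w_s-w_0-u_s . \]
Then $u_{s+1}=u_s-\epsilon A(u_s-u^*)$, $\|u_s\|\le2\beta$ and $z_0=0$. Let $\tau$ be the first $s$ with $\|z_s\|>\zeta$. For $s<\tau$ we have $\|w_s-w_0\|\le\delta$, and therefore
\[ z_{s+1}=(I-\epsilon A)z_s-\epsilon b_s-\epsilon\xi_s . \]
Here $b_s$ is determined by the past and $\|b_s\|\le b$. The minibatch noise $\xi_s$ has conditional mean zero and conditional second moment at most $4Q^2/B$. Put $U_s=(\E\|z_{\min(s,\tau)}\|^2)^{1/2}$. Since $\|I-\epsilon A\|\le1$, Minkowski's inequality gives
\[ U_{s+1}^2\le(U_s+\epsilon b)^2+4\epsilon^2Q^2/B . \]
By induction $U_s\le\epsilon sb+2\epsilon Q\sqrt{s/B}$, so $U_N\le Qb+2Q^{-21/2}$. Markov's inequality bounds the conditional probability of $\tau\le N$ by $U_N/\zeta$. Removing the conditioning and using (\ref{drift}),
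\[ \Pr(\G\text{ and }\tau\le N)\le22Q^{-10}/\zeta=44Q^{-2}\le1/Q . \]

\emph{The predictions.} Suppose that $\G$ holds and $\tau>N$. Then $|f_{w_s}-y_0|\le2Q\delta\le Q^{-5}$, which is (a). In the setting of (b), $j\cdot u^*=2\beta$, and so
\[ f_{w_s}(x)\ge j(x)\cdot u_s-Q\zeta-Q\delta^2>\beta+j(x)\cdot(u_s-u^*). \]
Moreover,
\[ \E_D\big[(j\cdot(u_s-u^*))^2\big]=4\,u^{*\top}A(I-\epsilon A)^{2s}u^*\le16\beta^2\max_{\lambda\ge0}\lambda e^{-2\epsilon s\lambda}\le\frac{3\beta^2}{\epsilon s}. \]
Hence $f_{w_s}$ is positive outside a set of probability $3/(\epsilon s)$. The bias coordinate gives $|\E_{D_0}h|\le\alpha/\sqrt{1-p}\le2\alpha$, so (\ref{tilt}) with $F=1$ gives $\E_Dh\le\beta+4\alpha$. The label is therefore negative with probability at least $1/2-1/Q$, and (b) follows.
\end{proof}

\begin{corollary}\label{machine}
Let the model and $Q$ be as in Theorem~\ref{main}, and assume (\ref{regime}). Suppose that under every $D$, with probability greater than $p+1/Q$, some iterate has $L_D(w_s)<L_D(w_0)-Q^{-5}$. Then $\gamma_K(h)\ge Q^{-11}$. Consequently, under any distribution, $m$ examples suffice to learn a kernel machine with kernel $K$, at most $2Q^{24}$ nonzero coefficients $a_i=y_i^*$, and expected error at most $2Q^{24}/m$.
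\end{corollary}

\begin{proof}
The loss is $1$-Lipschitz, so the margin bound follows from part (a). Since $K(x,x)\le2Q^2$, (\ref{dual}) and the perceptron convergence theorem \citep{novikoff62} bound the mistakes of the kernel perceptron by $2Q^2/\gamma_K(h)^2\le 2Q^{24}$. Stopping it at a uniformly random point in one pass over the data gives the error bound.
\end{proof}

\begin{remark}
This machine disagrees with the trained model only where one of the two is wrong. An accurate trained model is thus approximately a kernel machine, with a predefined kernel and coefficients independent of the query. Only a slight improvement in the loss is assumed, yet the conclusion is that $h$ is represented exactly on all of $X$.
\end{remark}

\begin{remark}\label{fixedD}
The margin was used only to find $D_0$. If $y_0=0$, the first construction in the proof gives $D=D_0$. Part (a) then holds for any given distribution with alignment below $Q^{-11}$.
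\end{remark}

\begin{remark}
Part (a) covers every input and every iterate, so the training loss does not fall either, and early stopping does not help. For the average of the outputs over the second half of training, convexity gives (b) with $6/(\epsilon N)$ in place of $3/(\epsilon s)$. The theorem also survives a data-independent perturbation of $w_0$ with expected norm at most $Q^{-10}$, since this only adds $\|z_0\|$ to the bound on $U_s$.
\end{remark}

We now specialize to fully connected ReLU networks. Let $X$ be a subset of the unit sphere in $\mathbb R^n$, $n\ge2$, and define
\[ z^0=x,\qquad z^l=\relu(W^lz^{l-1}+b^l)\quad(1\le l\le k),\qquad \phi_\theta(x)=(z^k,1),\qquad f_w(x)=a\cdot\phi_\theta(x). \]
Here $\theta$ collects the hidden weights and biases, $w=(a,\theta)$, and all of $w$ is trained.

\begin{definition}
A \emph{Gaussian network of scale $S\ge100$} is such a network with at most $S$ parameters, initialized as follows. The output weights $a$ are zero. The entries of $\theta_0$ are independent centered Gaussians with standard deviations at least $1/S$, and those of $W^1$ have equal variance. Finally $\E\Gamma^2\le S^2$, where, with operator norms on the matrices,
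\[ \Gamma=\Big(2+\sum_l\|b^l\|\Big)\prod_l\big(2+\|W^l\|\big). \]
\end{definition}

Suppose the widths are polynomial in $n$, the weight variances are proportional to the inverse fan-in, and the bias variances are constant. Then $S$ is polynomial in $n$ for any constant depth. It is also polynomial for depth $O(\log n)$ if the hidden layers have equal width, since each square layer multiplies $\E\Gamma^2$ by a constant.

Two simpler kernels will replace the initial kernel. One is the network's \emph{conjugate kernel}, which corresponds to training only the output layer. The other does not depend on the network at all:
\[ K_c(x,x')=\E\big[\phi_{\theta_0}(x)\cdot\phi_{\theta_0}(x')\big],\qquad
K_1(x,x')=\E\big[\relu(u\cdot x+u_0)\,\relu(u\cdot x'+u_0)\big], \]
with $(u,u_0)$ a standard Gaussian vector. Write $\alpha_c$ and $\alpha_1$ for the corresponding alignments.

\begin{theorem}\label{relu}
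A Gaussian network of scale $S$ is $S^7$-regular on an event of probability at least $1-S^{-2}$. For every $D$ and $h$,
\[ \alpha_K\le S^4\alpha_c^{1/4},\qquad \alpha_c\le3S\alpha_1^{1/3}. \]
Hence, for $Q\ge S^7$, both conclusions of Theorem~\ref{main} hold if $\gamma_{K_c}(h)<Q^{-48}$ or if $\gamma_{K_1}(h)<Q^{-144}$.
\end{theorem}

\begin{proof}
\emph{Regularity.} Let $\G=\{\Gamma\le S^2\}$, which has probability at least $1-S^{-2}$ by Markov's inequality. First replace each ReLU by a fixed gate, multiplication by $0$ or $1$. The network becomes a polynomial in $\theta$. For complex $\theta$ with $\|\theta-\theta_0\|\le1$, the preactivation $\tilde z^l$ of layer $l$ satisfies
\[ 1+\|\tilde z^l\|\le(2+\|W^l\|)(1+\|z^{l-1}\|)+\|b^l\| , \]
where $W^l$ and $b^l$ are the initial values. By induction, $\phi_\theta$ and all the preactivations have norm at most $\Gamma$. By Cauchy's estimates, on $\G$ their first and second derivatives have operator norms at most $2S^2$ and $16S^2$ in the ball $\|\theta-\theta_0\|\le1/2$.

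Along any segment, the true network is continuous and agrees with a gated network on each of finitely many intervals. Its features and preactivations are therefore $2S^2$-Lipschitz in that ball. The Jacobian $J_\theta(x)$ of $\phi_\theta(x)$ used by backpropagation is that of a gated network, so $\|J_\theta(x)\|\le2S^2$. Write $J=J_{\theta_0}$.

Fix $x$ and $\delta\le1/2$. Let $\mathcal F$ be the event that some initial preactivation at $x$ has absolute value at most $2S^2\delta$. Because of its bias, each preactivation has density at most $S/\sqrt{2\pi}$, so $\Pr(\mathcal F)\le2S^4\delta$. On $\G\setminus\mathcal F$, no gate changes within distance $\delta$ of $\theta_0$. Put $\omega(x)=16S^2\delta+4S^2\one_{\mathcal F}$. Treating $\mathcal F$ and its complement separately, we obtain on $\G$, for $\|\Delta\|\le\delta$,
\begin{equation}\label{omega}
\|J_{\theta_0+\Delta}-J\|\le\omega,\qquad\|\phi_{\theta_0+\Delta}-\phi_{\theta_0}-J\Delta\|\le\delta\omega,\qquad\text{and}\quad\E\omega\le9S^6\delta .
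\end{equation}

Now $\nabla f_w=(\phi_\theta,J_\theta^\top a)$ and $j=(\phi_{\theta_0},0)$. For $u=(a,\Delta)$, define $Hu=(J\Delta,J^\top a)$. On $\G$ we have $\|j\|\le S^2$ and $\|H\|_F=\sqrt2\|J\|_F\le S^3$. For $\|u\|\le\delta$,
\[ |f_{w_0+u}-j\cdot u|\le2S^2\delta^2,\qquad\|\nabla f_{w_0+u}-j\|\le4S^2\delta,\qquad\|\nabla f_{w_0+u}-j-Hu\|\le2\delta\omega . \]
Since $2\delta\,\E\omega\le S^7\delta^2$, Definition~\ref{reg} holds with $C=S^7$.

\emph{From $K$ to $K_c$.} Let $c(\theta)=\E_D[h\phi_\theta]$ and $\bar J=\E_D[hJ]$. Then
\[ \alpha_c^2=\E\|c(\theta_0)\|^2,\qquad\alpha_K^2\le\alpha_c^2+2\,\E[\one_\G\|\bar J\|_F^2]. \]
Since $K(x,x)\le S^8$, we may assume $\alpha_c\le1$. Let $e_i$ be a coordinate vector and $\delta\le1/S$. The density of $\theta_0+\delta e_i$ relative to that of $\theta_0$ has second moment at most $e$. By the Cauchy--Schwarz inequality, $\E\|c(\theta_0+\delta e_i)\|\le2\alpha_c$. Averaging (\ref{omega}) against $h$ under $D$ then gives
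\[ \E[\one_\G\|\bar Je_i\|]\le3\alpha_c/\delta+9S^6\delta . \]
Take $\delta=\sqrt{\alpha_c}/S^3$, or let $\delta\to0$ if $\alpha_c=0$. Summing over $i$ gives $\E[\one_\G\|\bar J\|_F]\le12S^4\sqrt{\alpha_c}$. Since $2\|\bar J\|_F\le S^3$ on $\G$, we conclude that $\alpha_K^2\le13S^7\sqrt{\alpha_c}\le S^8\sqrt{\alpha_c}$.

\emph{From $K_c$ to $K_1$.} Both kernels are defined on the whole sphere. Let $\rho=x\cdot x'$. The features depend on $x$ only through $W^1x$, and $W^1x$ and $W^1x'$ are Gaussian vectors with coordinatewise correlation $\rho$. Expanding in Hermite polynomials and averaging over the other parameters gives $K_c=\sum_{i\ge0}\kappa_i\rho^i$, with $\kappa_i\ge0$ and $\sum_i\kappa_i\le S^2$. The features are $\Gamma$-Lipschitz in $x$, so
\[ \sum_i\kappa_i(1-\rho^i)=\tfrac12\E\|\phi_{\theta_0}(x)-\phi_{\theta_0}(x')\|^2\le S^2(1-\rho). \]
Dividing by $1-\rho$ and letting $\rho\to1$, we find $\sum_i(i+1)\kappa_i\le2S^2$.

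By the formula of \citet{cho09}, $K_1=2\chi((1+\rho)/2)$, where
\[ \chi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},\qquad\chi''(t)=\frac1{2\pi\sqrt{1-t^2}} . \]
The Taylor coefficients of $\chi$ are nonnegative. Since $\binom{2i}i4^{-i}$ is decreasing and at least $1/(2\sqrt i)$ for $i\ge1$, the coefficient of $t^{2i}$ is at least $1/(16\pi i^{5/2})$. The coefficient of $\rho^i$ in $((1+\rho)/2)^{2i}$ is $\binom{2i}i4^{-i}$. Thus $K_1=\sum_i\lambda_i\rho^i$, with $\lambda_0\ge1/\pi$ and $\lambda_i\ge1/(16\pi i^3)$. In all cases $\lambda_i\ge1/(64(i+1)^3)$.

Let $\mu_i=\|\E_D[h(x)x^{\otimes i}]\|^2\in[0,1]$. Then $\alpha_c^2=\sum_i\kappa_i\mu_i$ and $\alpha_1^2=\sum_i\lambda_i\mu_i$. It follows that $\mu_i\le\mu_i^{1/3}\le4(i+1)\alpha_1^{2/3}$, and so $\alpha_c^2\le8S^2\alpha_1^{2/3}$.

Finally, $Q\ge S^7$ gives $\alpha_K\le Q\alpha_c^{1/4}$ and $\alpha_K\le Q\alpha_1^{1/12}$, which proves the last claim.
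\end{proof}

This necessary condition is also sufficient. For each $n$, let $\mathcal H_n$ be a set of targets on a subset of the unit sphere in $\mathbb R^n$. We state the result for online gradient descent ($B=1$, $m=\infty$), run for $N=\lfloor T/\epsilon\rfloor$ steps.

\begin{theorem}\label{iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] There are Gaussian networks with scale $S$ and training time $T$ at most polynomial in $n$ such that, for every $h\in\mathcal H_n$ and every $D$, $\E\min_{s\le N}L_D(w_s)\le1/2$ for all sufficiently small $\epsilon$.
\item[(ii)] $\inf_{h\in\mathcal H_n}\gamma_{K_1}(h)$ is at least inverse-polynomial in $n$.
\item[(iii)] For every $\eta\in(0,1/2]$ there are Gaussian networks with one hidden layer, and $T\le1$, such that $\frac1N\sum_{s<N}\E L_D(w_s)\le\eta$ for every $h\in\mathcal H_n$, every $D$ and every $\epsilon\le\epsilon_0$. Their scale and $1/\epsilon_0$ are polynomial in $n$ and $1/\eta$.
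\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i), and let $Q=\max(S^7,T)$. If some target had $\gamma_{K_1}(h)<Q^{-144}$, Theorem~\ref{relu} would give a distribution with
\[ \E\min_{s\le N}L_D(w_s)\ge(1-S^{-2}-1/Q)(\ln2-Q^{-5})>1/2 \]
for all $\epsilon\le Q^{-24}$. This proves (ii).

Assume (ii), and let $\gamma=\gamma_{K_1}(h)\le1$. Take $q$ hidden units with standard Gaussian parameters $\theta^1,\dots,\theta^q\in\mathbb R^{n+1}$. The feature map of $K_1$ sends $x$ to the function $\Psi(x)=\relu(u\cdot x+u_0)$ of $(u,u_0)$, and $\E\Psi(x)^4=6$. The function $P$ of (\ref{dual}) is a limit of convex combinations of the $\pm\Psi(x)$, so Fatou's lemma gives $\E P^4\le6$.

For $\Lambda>0$, let $a^*_i=\Lambda P(\theta^i)/(q\gamma^2)$, with zero output bias. Then $\E\|a^*\|^2=\Lambda^2/(q\gamma^2)$. For each $x$, the variable $h(x)\,a^*\cdot\phi_{\theta_0}(x)$ has mean at least $\Lambda$ and variance at most $6\Lambda^2/(q\gamma^4)$. Hence
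\[ \E L\big(h(x),a^*\cdot\phi_{\theta_0}(x)\big)\le e^{-\Lambda}+3\Lambda/(\gamma^2\sqrt q). \]

Let $t=\epsilon N\le1/3$ and $G=1+\sqrt2\|\theta_0\|$, so that $\E G^2\le10qn$. The quantity $Y_s=\|a_s\|+\|\theta_s-\theta_0\|$ satisfies $Y_{s+1}\le Y_s+\epsilon(G+\sqrt2Y_s)$. By induction $Y_s\le2\epsilon sG$ for $s\le N$. Writing $x_s$ for the example used at step $s$ and $\phi_s=\phi_{\theta_s}(x_s)$, we get $\|\phi_s\|\le2G$ and $\|\phi_s-\phi_{\theta_0}(x_s)\|\le2\sqrt2\,tG$. The loss is convex in $a$, so
\[ L(h(x_s),a_s\cdot\phi_s)-L(h(x_s),a^*\cdot\phi_s)\le\frac{\|a_s-a^*\|^2-\|a_{s+1}-a^*\|^2}{2\epsilon}+2\epsilon G^2 . \]
Averaging over $s$ and taking expectations,
\[ \frac1N\sum_{s<N}\E L_D(w_s)\le e^{-\Lambda}+\frac{3\Lambda}{\gamma^2\sqrt q}+\frac{9t\Lambda\sqrt n}\gamma+\frac{\Lambda^2}{2tq\gamma^2}+20\epsilon qn . \]
The right side only grows if $\gamma$ is replaced by its lower bound over $\mathcal H_n$, so make this replacement. Choose $\Lambda=\ln(5/\eta)$ and $T=\eta\gamma/(45\Lambda\sqrt n)$. Choose a polynomial $q$ making the second and fourth terms at most $\eta/5$ for all $t\in[T/2,T]$. With $\epsilon_0=\min(T/2,\eta/(100qn))$, each of the five terms is at most $\eta/5$, which proves (iii).
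\end{proof}

The closest predecessor of Theorem~\ref{main} is due to \citet{malach21}. They showed that if the initial output is zero and an adversary may perturb each gradient, then any progress implies that the tangent kernel has an edge over the null predictor. The passage from weak correlation under all distributions to a margin is also familiar from correlational statistical queries \citep{feldman08}. \citet{karchmer25} studied rounded gradients, and derived random-feature approximations for most targets in a class. In these arguments, the perturbation or rounding erases small gradients. Actual gradient descent keeps them, and with exact gradients suitable networks can emulate any efficient learner \citep{abbe20,abbe21}. Moreover, distribution-free statistical query learning does not in general yield a small linear representation \citep{patel26}. Theorem~\ref{main} applies to the unperturbed algorithm and to each individual target, and identifies the kernel. For two-layer networks, \citet{chen26} describe related restrictions, due to Mausberg, under conditions on training time, width and sample size.

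Theorem~\ref{relu} is a converse to the theorem of \citet{daniely17} that stochastic gradient descent learns the conjugate kernel class of a network, and the implication from (ii) to (iii) is a case of his argument. The comparison of $K_c$ with $K_1$ parallels the equivalence of deep and shallow kernels at infinite width \citep{bietti21}. Second-order features were used by \citet{bai20} to go beyond the tangent kernel, and slow escape from degenerate saddle points underlies the lower bounds of \citet{benarous21}. Counting changed gates by anticoncentration is standard in the analysis of wide networks \citep{du19}. Unlike that analysis, ours does not claim that the network stays near its initialization in general. It may move far and learn features on other distributions.

Our assumptions limit the result in several ways. Condition (\ref{regime}) requires the sample size and $B/\epsilon$ to exceed a fixed polynomial in the training time and the regularity constant. We have not optimized the exponents, which are far too large to be of numerical use. We do not cover random initial predictions of ordinary size, weight decay, or adaptive methods. Some such restriction is necessary: \citet{chen26} obtain a superpolynomial distribution-free separation at logarithmic depth, using Gaussian output weights and single steps that change the network substantially. Finally, we treat a single binary label. Richer labels can guide the formation of features, as in the results of \citet{allenzhu19} and \citet{daniely26}.

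\section{Discussion}

\citet{feldman26} asked whether distribution-free learning by a network implies that the class has a linear representation of low dimension. In our regime the answer is yes, up to polynomial factors. Suppose every target in a class $\mathcal H$ on a finite set $X$ satisfies Corollary~\ref{machine}. Each is determined by at most $2Q^{24}$ perceptron mistakes, so $\log|\mathcal H|=O(Q^{24}\log|X|)$. A random projection then represents the class exactly in dimension $O(Q^{24}\log(|X||\mathcal H|))$ \citep{bendavid02}. On the Boolean cube this is polynomial in $Q$ and $n$.

Lower bounds on margins now become lower bounds on gradient descent, for all regular architectures at once. For every kernel on $\{-1,1\}^n$ with $K(x,x)\le1$, some decision list has margin $2^{-\Omega(n^{1/3})}$ \citep[see][]{buhrman07,danielyfeldman19}. A model satisfying Corollary~\ref{machine} for all decision lists therefore needs $Q\ge2^{\Omega(n^{1/3})}$, although a greedy algorithm learns them in polynomial time \citep{rivest87}. Pretraining does not remove this obstacle. A fixed pretrained model is simply another $w_0$, and all it can contribute to a distribution-free guarantee is a better kernel.

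For fully connected networks, even a single fixed target can be hard under a natural distribution. Let $h$ be a parity of $\ell$ bits, under the uniform distribution on $\{\pm1/\sqrt n\}^n$. Then $\mu_i$ is the probability that, in $i$ uniform draws from the coordinates, exactly those $\ell$ are drawn an odd number of times. By symmetry $\mu_i\le1/\binom n\ell$, and since $\sum_i\lambda_i=1$, also $\alpha_1^2\le1/\binom n\ell$. By Remark~\ref{fixedD} and Theorem~\ref{relu}, a Gaussian network trained under (\ref{regime}) with $Q\ge S^7$ makes no progress unless $Q\ge\binom n\ell^{1/288}$. Comparable bounds were known for gradient descent with injected noise \citep{abbeboix22,shoshani25}.

These results give a precise form to Domingos's doubt about representation learning. In the setting of Theorem~\ref{iff}, any target learned under all distributions could have been learned, at polynomial cost, from one layer of untrained features. Learned features can still give large advantages, but only on some distributions, or by leaving our regime. His reading of gradient descent as boosting also acquires a converse. If training can always take its first useful steps, then the initial features are already a weak learner under every distribution, and boosting them suffices.

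The main question left open is whether small-step training with ordinary Gaussian output weights can escape the theorem. For a smooth network, Theorem~\ref{main} applies to each seed separately. What changes is that the hard distribution then depends on the seed, through the initial predictions. Unlearning those predictions moves the weights in a way that reflects the input distribution, and so amounts to unsupervised learning. It would be valuable to know whether standard architectures can exploit this without large steps.

\end{document}
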